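\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Performance Loss Bound for Switching to a Fallback Linear Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear controller with no stability certificate can be guarded by handing control to a known stabilizing gain, for a fixed dwell time, whenever the two inputs differ by a threshold or more. Lu and Mo bounded the linear-quadratic cost of this guard under Gaussian noise, when both gains are stabilizing, the dwell time admits a common quadratic Lyapunov function, and the threshold exceeds an explicit level. We give a short proof of their bound. One drift inequality, obtained from a scalar Gaussian integral and summed over time, replaces their separate moment and tail analyses. The hypotheses and constants are theirs, except that we state the normalization $\rho\ge1/4$ of the contraction rate made inside their proof and correct the matrix norms in one constant. An example shows that the printed inequality fails on both counts. The same argument gives their polynomial rate for noise with a finite fourth moment.
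\end{abstract}

\section{Introduction}

A feedback gain $K_1$ estimated from data may perform well, but it may also destabilize the plant. When a stabilizing gain $K_0$ is known, Lu and Mo~\cite{main} propose to use $K_1$ until $\|(K_1-K_0)x\|$ reaches a threshold $M$, and then to use $K_0$ for $t$ steps before testing again. The Linear-Quadratic (LQ) cost is then finite for every $K_1$. Their main theorem~\cite[Thm.~6]{main} says that the guard is cheap when it is not needed: for Gaussian noise, stabilizing $K_1$ and large enough $M$ and $t$, it gives an explicit bound on the extra cost that decays like $\exp(-\mathrm{constant}\cdot M^2)$.

The proof in~\cite{main} estimates the fourth moment of the state and the probability of fallback at each time step. It passes to a system with a random clock, expands the square of a Lyapunov recursion (Lemma~12 there), proves a tail bound for weighted sums of dependent variables (Theorem~3), combines it with Gaussian concentration (Lemma~13), and carries the estimates back to the original clock (Theorem~5).

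None of these steps is needed, because the LQ cost is a time average. We bound only the time average of $\exp(\lambda\|x\|_P^2)$ over the steps at which the threshold is tested. This takes one Gaussian integral and one induction, and all conditioning is at deterministic times. Since triggers are at least $t$ steps apart, the Cauchy--Schwarz inequality then bounds the energy of the state during fallback, which controls the loss. The results are as follows.
\begin{enumerate}
\item For Gaussian noise, under the dwell-time and threshold conditions of~\cite{main}, we prove its explicit bound with room to spare (Theorem~\ref{thm:gap}). The printed statement needs a normalization and a corrected constant, both described in Remark~\ref{rem:reading}.
\item In the same setting we obtain the asymptotic rate of~\cite[Cor.~7]{main} with the exponent stated there (Corollary~\ref{cor:rate}).
\item For zero-mean noise with a finite fourth moment, under the same dwell-time condition, the loss is at most $O(M^{-1}+t^{1/2}M^{-2})$ as $t^{1/4}/M\to0$ (Theorem~\ref{thm:heavy}). This implies the rate $O(t^{1/4}/M)$ of~\cite[Cor.~11]{main}.
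\end{enumerate}

\subsection*{Related Works}

\paragraph*{Switching to a fallback controller}
The closest works are~\cite{main}, its conference version~\cite{conf}, and the extension to partial observation~\cite{partial}. All three go through a fourth-moment bound and a fallback probability, and we know of no other proof of the loss bound. We take three ideas from them: a whole fallback period is treated as one contracting move, second moments during fallback are handled by Cauchy--Schwarz, and the switched trajectory is compared with the unswitched one. In particular, part (a) of the proof of Theorem~\ref{thm:gap} is their comparison, written for time averages. Similar guards are used for nonlinear stabilization in~\cite{wintz} and for adaptive LQ control in~\cite{wang,regret}.

\paragraph*{Drift inequalities}
The tools that replace the rest of the argument are classical. Exponential drift bounds were developed by Hajek~\cite{hajek}. Summed drift inequalities, and drift over a state-dependent number of steps, are treated by Meyn and Tweedie~\cite{mt}. The Gaussian integral of an exponentiated quadratic underlies risk-sensitive control~\cite{jacobson}, and $e^{\delta y^2}$ serves as a Lyapunov function for diffusions with Markov switching in~\cite{bgm}. Our contribution is to show that one such inequality yields the theorem of~\cite{main}, including its dependence on $t$.

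\subsection*{Outline}

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:theory} treats Gaussian noise and Section~\ref{sec:heavy} treats heavier tails. Section~\ref{sec:example} gives the example behind Remark~\ref{rem:reading}, and Section~\ref{sec:conclusion} concludes. The two supporting lemmas are proved in the appendices.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. For $X\succ0$ and a vector $y$, let $\|y\|_X=\|X^{1/2}y\|$. Two weighted matrix norms must be kept apart. For $Y\succ0$, the number $\|Y\|_X=\|X^{-1/2}YX^{-1/2}\|$ is the least $c$ with $Y\preceq cX$. For a square matrix $N$, the number $|N|_X=\|X^{1/2}NX^{-1/2}\|$ is the operator norm induced by the vector norm $\|\cdot\|_X$. The indicator of an event $F$ is $\one_F$. Sums such as $\sum_{k<T}$ start at zero.

\section{Problem Formulation and Switching Strategy}\label{sec:problem}

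The plant is
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,
\]
where $x_k\in\mathbb{R}^n$ and the $w_k$ are i.i.d.\ with mean zero and covariance $W\succ0$. Given $Q,R\succ0$, the cost of a controller is
\[
J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\big[\|x_k\|_Q^2+\|u_k\|_R^2\big].
\]
For gains $K_0\ne K_1$, put
\begin{gather*}
A_i=A+BK_i,\qquad Q_i=Q+K_i^\top RK_i,\\
\Delta_1=A_0-A_1,\quad \Delta_2=Q_0-Q_1,\quad \mathcal{K}=\|K_1-K_0\|.
\end{gather*}
The matrix $A_0$ is assumed to be Schur stable.

Fix $M>0$ and an integer $t\ge1$. We describe Algorithm~1 of~\cite{main} through its \emph{decision times}, the steps at which its counter is zero. The first is $k=0$. At a decision time $k$:
\begin{itemize}
\item if $\|(K_1-K_0)x_k\|<M$, then $u_k=K_1x_k$, and the next decision time is $k^+=k+1$;
\item otherwise $k$ is a \emph{trigger}: $u_j=K_0x_j$ for $k\le j<k+t$, and the next decision time is $k^+=k+t$.
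\end{itemize}
The cost of this strategy is denoted by $J^{K_1,M,t}$, and that of $u=K_1x$ by $J^{K_1}$.

Let $D_k$, $S_k$ and $F_k$ be the events that $k$ is a decision time, is a trigger, and lies in a fallback period, respectively. These events and $x_k$ are measurable with respect to the $\sigma$-algebra $\mathcal{H}_k$ generated by $w_0,\dots,w_{k-1}$. On $S_k$, for $0\le\tau\le t$,
\begin{equation}\label{eq:block}
x_{k+\tau}=A_0^\tau x_k+w_{k,\tau},\quad w_{k,\tau}:=\sum_{i<\tau}A_0^iw_{k+\tau-1-i}.
\end{equation}
Each $w_{k,\tau}$, including $w_{k,1}=w_k$, is independent of $\mathcal{H}_k$, has mean zero, and has covariance at most
\[
\tilde W:=\sum_{i\ge0}A_0^iW(A_0^i)^\top .
\]

\section{Main Theoretical Results}\label{sec:theory}

\subsection{Upper Bound on the LQ Cost}

For completeness we begin with the safety guarantee. Let $P_0\succ0$ solve $P_0=A_0^\top P_0A_0+Q_0$, and choose $\rho_0\in(0,1)$ with $A_0^\top P_0A_0\preceq\rho_0P_0$.

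\begin{theorem}\label{thm:safe}
Let $\beta=M^2\|B\|^2\|P_0\|+\tr(WP_0)$. For every $K_1$, $M$ and $t$,
\[
J^{K_1,M,t}\le\frac{2\beta}{(1-\sqrt{\rho_0})^2}+2\|R\|M^2 .
\]
\end{theorem}

\begin{proof}
The vector $d_k=u_k-K_0x_k$ is $\mathcal{H}_k$-measurable and $\|d_k\|\le M$, so $\E\|Bd_k+w_k\|_{P_0}^2\le\beta$. Minkowski's inequality applied to $x_{k+1}=A_0x_k+(Bd_k+w_k)$ gives $\E\|x_k\|_{P_0}^2\le\beta/(1-\sqrt{\rho_0})^2$ by induction. As $Q_0\preceq P_0$, the stage cost is at most $2\|x_k\|_{P_0}^2+2\|R\|M^2$.
\end{proof}

This implies~\cite[Thm.~2]{main}, because $(1-\sqrt{\rho_0})^{-2}\le2(1+\rho_0)/(1-\rho_0)^2$.

\subsection{Upper Bound on the Performance Loss}

From now on $K_1$ is stabilizing. As in~\cite{main}, we assume that $P\succ0$, $\rho\in(0,1)$ and $t$ satisfy
\begin{equation}\label{eq:lyap}
A_1^\top PA_1\preceq\rho P,\qquad (A_0^t)^\top PA_0^t\preceq\rho P .
\end{equation}
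Given the first inequality, the second holds for all large $t$. Define
\begin{gather*}
r=\sqrt\rho,\qquad \sigma^2=\|P^{1/2}\tilde WP^{1/2}\|,\qquad \lambda=\frac{1-r}{2\sigma^2},\\
V_k=\lambda\|x_k\|_P^2,\qquad b=\frac{M}{\mathcal{K}\|P^{-1}\|^{1/2}},\qquad v=\lambda b^2 .
\end{gather*}
A trigger requires $\|x_k\|\ge M/\mathcal{K}$. Hence
\begin{equation}\label{eq:trigger}
\|x_k\|_P\ge b\quad\text{and}\quad V_k\ge v\qquad\text{on }S_k .
\end{equation}

The Gaussian law enters only through the following lemma, proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
Let the noise be Gaussian and let~\eqref{eq:lyap} hold with $\rho\ge1/4$. Then, for every $T$,
\[
\sum_{k<T}\E\big[e^{V_k}\one_{D_k}\big]\le2^nT .
\]
\end{lemma}

The loss will be bounded in terms of the average energy of the state during fallback,
\[
g^2:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\big[\|x_k\|_{P_0}^2\one_{F_k}\big],\qquad g\ge0 .
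\]
Appendix~\ref{app:energy} deduces the next estimate from Lemma~\ref{lem:exp} and the spacing of the triggers.

\begin{lemma}\label{lem:energy}
Under the hypotheses of Lemma~\ref{lem:exp}, if $v\ge2n$, then
\[
g^4\le2^{n+2}\,t\,\|P_0\|_P^2\,\lambda^{-2}v^2e^{-v}.
\]
\end{lemma}

The main theorem is stated with the following constants, which are those of~\cite{main} up to the correction of $C_2$ discussed in Remark~\ref{rem:reading}:
\begin{align*}
a_0&=(8n\|\tilde W\|\|P\|\|P^{-1}\|)^{1/2}/(1-\rho^{1/4}),\\
\mathcal{E}(a)&=\frac{4n}{\rho^{-1/2}-1}\exp(-4a^2/a_0^2),\\
\mathcal{Q}&=\frac{6\rho(\tr(\tilde WP))^2+(1-\rho)(n^2+2n)\|P\|_{\tilde W^{-1}}^2}{(1-\rho)(1-\rho^2)},\\
C_1&=\big(\tr(WP)\|Q_1\|_P/(1-\rho)\big)^{1/2},\\
C_2&=|\Delta_1|_{Q_1}\|Q_1\|_{P_0}^{1/2}\textstyle\sum_{s\ge0}|A_1^s|_{Q_1},\\
C_3&=\|\Delta_2\|\|P_0^{-1}\|,\\
C_4&=2^{3/4}\big(\mathcal{Q}\|P_0\|_P^2+(n^2+2n)\|P_0\|_{\tilde W^{-1}}^2\big)^{1/4},\\
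\mathcal{G}&=C_4\,(t\,\mathcal{E}(M/\mathcal{K}))^{1/4}.
\end{align*}

\begin{theorem}\label{thm:gap}
Let the noise be Gaussian, let~\eqref{eq:lyap} hold with $1/4\le\rho<1$, and let $M\ge a_0\mathcal{K}$. Then
\begin{equation}\label{eq:gap}
J^{K_1,M,t}-J^{K_1}\le2C_1C_2\mathcal{G}+(C_2^2+C_3)\mathcal{G}^2 .
\end{equation}
Moreover, $v\ge20n$, and~\eqref{eq:gap} remains true with $e^{-v/10}\mathcal{G}$ in place of $\mathcal{G}$.
\end{theorem}

\begin{proof}
\emph{(a) Bounding the loss by $g$.}
Put $f_k=x_k\one_{F_k}$, with $f_k=0$ for $k<0$. The stage cost equals $\|x_k\|_{Q_1}^2+f_k^\top\Delta_2f_k$, and its second term is at most $C_3\|f_k\|_{P_0}^2$. Since $x_{k+1}=A_1x_k+\Delta_1f_k+w_k$,
\[
x_k=\check x_k+\sum_{s\ge0}A_1^s\Delta_1f_{k-1-s},
\]
where $\check x_k=\sum_{s<k}A_1^sw_{k-1-s}$ is the state under $u=K_1x$. By independence and~\eqref{eq:lyap},
\[
\E\|\check x_k\|_{Q_1}^2\le\sum_{s\ge0}\E\|A_1^sw_0\|_{Q_1}^2=J^{K_1}\le C_1^2 .
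\]
Use the norm $[y]_X=(T^{-1}\sum_{k<T}\E\|y_k\|_X^2)^{1/2}$ on random sequences of length $T$. Delaying $f$ does not increase its norm, so the triangle inequality gives $[x]_{Q_1}\le\sqrt{J^{K_1}}+C_2[f]_{P_0}$. Squaring and letting $T\to\infty$ yields
\begin{equation}\label{eq:compare}
J^{K_1,M,t}-J^{K_1}\le2C_1C_2g+(C_2^2+C_3)g^2 .
\end{equation}
This part uses neither the Gaussian law nor the lower bounds on $\rho$ and $M$.

\emph{(b) Comparing $g$ with $\mathcal{G}$.}
Let $\eta=4M^2/(a_0\mathcal{K})^2\ge4$. From $\sigma^2\le\|\tilde W\|\|P\|$ and $r\ge1/2$,
\[
v\ge\frac{1-r}{(1-\sqrt r)^2}\,n\eta=\frac{1+\sqrt r}{1-\sqrt r}\,n\eta\ge5n\eta\ge20n .
\]
In particular $\mathcal{E}(M/\mathcal{K})\ge4e^{-\eta}\ge4e^{-v/5}$. From $\tr(\tilde WP)\ge\sigma^2$, $6\rho\ge1+\rho$ and $1-\rho\le2(1-r)$, we get $\mathcal{Q}\ge\sigma^4/(1-\rho)^2\ge\lambda^{-2}/16$. Therefore
\[
\mathcal{G}^4\ge8\mathcal{Q}\|P_0\|_P^2\,t\,\mathcal{E}(M/\mathcal{K})\ge2t\|P_0\|_P^2\lambda^{-2}e^{-v/5},
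\]
and Lemma~\ref{lem:energy} gives $(g/\mathcal{G})^4\le2^{n+1}v^2e^{-4v/5}$. As $v\ge20n$, we have $2^{n+1}\le e^{2n}\le e^{v/10}$ and $v^2\le e^{3v/10}$ (note that $20^2<e^6$). Thus $g\le e^{-v/10}\mathcal{G}$, and~\eqref{eq:compare} completes the proof.
\end{proof}

\begin{remark}\label{rem:reading}
Inequality~\eqref{eq:gap} differs from the printed form of~\cite[Thm.~6]{main} in two respects.

(i) In~\cite{main} the assumption $\rho>1/4$ is made inside the proof of Lemma~13 and is left out of the statement. It excludes no system, since~\eqref{eq:lyap} survives an increase of $\rho$.

(ii) The constant $C_2$ is printed as $\|\Delta_1\|\|Q_1\|_{P_0}\sum_s\|A_1^s\|_{Q_1}$. Its role there, as here, is to bound the terms $\|A_1^s\Delta_1x\|_{Q_1}$ by multiples of $\|x\|_{P_0}$. That step produces operator norms and a square root, which is the value used above.

Section~\ref{sec:example} shows that the printed inequality is false without (i), and also false if $\|A_1^s\|_{Q_1}$ is computed from the formula for weighted matrix norms given in~\cite{main,partial}. For any other proposed value $C_2'>0$, the last assertion of Theorem~\ref{thm:gap} gives~\eqref{eq:gap} with $C_2'$ whenever $C_2'\ge e^{-v/10}C_2$. This covers all $M$ above a level that, for given $P$ and $\rho$, does not depend on $t$. We make no claim for smaller $C_2'$.
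\end{remark}

The asymptotic rate needs neither adjustment.

\begin{corollary}\label{cor:rate}
Let the noise be Gaussian, fix $K_1$, $P$ and any $\rho\in(0,1)$, and put
\[
c=\frac{(1-\rho^{1/4})^2}{16\|\tilde W\|\|P\|\|P^{-1}\|\mathcal{K}^2}.
\]
If $M,t$ vary so that~\eqref{eq:lyap} holds and $t^{1/4}e^{-cM^2}\to0$, then
\[
J^{K_1,M,t}-J^{K_1}\le O\big(t^{1/4}e^{-cM^2}\big).
\]
\end{corollary}

\begin{proof}
Necessarily $M\to\infty$. Lemma~\ref{lem:energy}, applied with $\bar\rho=\max\{\rho,1/4\}$, gives $g=O(t^{1/4}Me^{-c'M^2})$, where
\[
c'=\frac{1-\sqrt{\bar\rho}}{8\|\tilde W\|\|P\|\|P^{-1}\|\mathcal{K}^2}.
\]
Since $2(1-\sqrt{\bar\rho})>(1-\rho^{1/4})^2$, we have $c'>c$. Now use~\eqref{eq:compare}.
\end{proof}

\section{Extension to Noise With a Finite Fourth Moment}\label{sec:heavy}

For heavier tails it suffices to replace $e^{V_k}$ by $\|x_k\|_P^4$.

\begin{theorem}\label{thm:heavy}
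Let the noise be as in Section~\ref{sec:problem} with $\mu_4=\E\|w_0\|^4<\infty$, and let~\eqref{eq:lyap} hold with any $\rho\in(0,1)$. Put $L=\mu_4\|P\|^2(\sum_{i\ge0}\|A_0^i\|)^4/(1-r)^4$. For every $M>0$, inequality~\eqref{eq:compare} holds and
\[
g^2\le L\|P_0\|_P\left(\frac{1}{(1-\rho_0)b^2}+\frac{n\sigma^2t}{b^4}\right).
\]
Hence, for fixed $K_1,P,\rho$, as $t^{1/4}/M\to0$,
\[
J^{K_1,M,t}-J^{K_1}\le O(M^{-1}+t^{1/2}M^{-2})\le O(t^{1/4}/M).
\]
\end{theorem}

\begin{proof}
On $D_k$ we have $\|x_{k^+}\|_P\le r\|x_k\|_P+\|\zeta\|_P$, where $\zeta=w_{k,t}$ on $S_k$ and $\zeta=w_{k,1}$ otherwise. Minkowski's inequality gives $\E[\|\zeta\|_P^4\mid\mathcal{H}_k]\le(1-r)^4L$. By convexity, $(ry+z)^4\le ry^4+(1-r)^{-3}z^4$, so
\[
\E\big[\|x_{k^+}\|_P^4\mid\mathcal{H}_k\big]\le r\|x_k\|_P^4+(1-r)L\quad\text{on }D_k .
\]
Summing as in~\eqref{eq:sum}, now with initial term $0$, gives $\sum_{k<T}\E[\|x_k\|_P^4\one_{D_k}]\le LT$. On $S_k$ we have $\|x_k\|_P^2\le\|x_k\|_P^4/b^2$ and $1\le\|x_k\|_P^4/b^4$. Inserting these into~\eqref{eq:energy} and summing over $\tau$ gives the bound on $g^2$. Part (a) of the proof of Theorem~\ref{thm:gap} applies unchanged.
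\end{proof}

\section{An Example}\label{sec:example}

This section justifies Remark~\ref{rem:reading}. Take $n=2$, $t=2$, $M=40$, and
\begin{gather*}
A=K_1=0,\qquad K_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\\
B=R=W=P=I,\qquad Q=\theta I\quad(\theta>0).
\end{gather*}
Then $A_1=A_0^2=0$, so~\eqref{eq:lyap} holds strictly for every $\rho\in(0,1)$. Also $\mathcal{K}=1$ and $\|\tilde W\|=2$, so $M\ge a_0\mathcal{K}$ for $\rho\le1/2$.

For $k\ge1$ the second coordinate of $x_k$ is standard normal. Whenever its absolute value is at least $M$, the gain $K_0$ is in use and $\|u_k\|\ge M$. Hence $\E\|u_k\|^2\ge\varepsilon$ for an absolute constant $\varepsilon>0$. Since $\E\|x_{k+1}\|^2=2+\E\|u_k\|^2$ and $J^{K_1}=2\theta$, the loss is at least $\theta\varepsilon$.

\subsection{Small $\rho$}
Fix $\theta$ and let $\rho\to0$. Then $\mathcal{E}(M/\mathcal{K})\to0$, while $C_1,\dots,C_4$ stay bounded with either value of $C_2$. The right side of~\eqref{eq:gap} tends to zero, so a lower bound on $\rho$ is necessary.

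\subsection{The Printed Constant}
Fix $\rho=1/2$ and let $\theta\to\infty$. Here $P_0=\mathrm{diag}(\theta,2\theta+1)$, so $C_3=1/\theta$, and $C_1$ and $\mathcal{G}$ are $O(\sqrt\theta)$. If $\|A_1^s\|_{Q_1}$ means $\|Q_1^{-1/2}A_1^sQ_1^{-1/2}\|$, the printed $C_2$ equals $1/\theta$. With that value the right side of~\eqref{eq:gap} stays bounded, whereas the loss tends to infinity.

\section{Conclusion}\label{sec:conclusion}

The loss bound of Lu and Mo, read as in Remark~\ref{rem:reading}, follows from one drift inequality summed over decision times. An exponential test function gives the Gaussian bound, and a quartic one gives the rate for finite fourth moments. The argument controls time averages only. It neither uses nor reproves the estimates at individual time steps in~\cite[Thms.~5 and~9]{main}.

\appendices

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

\begin{proof}
Fix $k$, condition on $\mathcal{H}_k$, and suppose that $D_k$ holds. Then $x_{k^+}$ is $A_1x_k+w_k$ or $A_0^tx_k+w_{k,t}$, and $\mathcal{H}_k$ determines which. So $(\lambda P)^{1/2}x_{k^+}$ is conditionally Gaussian. Its mean $m$ satisfies $\|m\|^2\le r^2V_k$ by~\eqref{eq:lyap}, and its covariance is at most $\lambda\sigma^2I=\frac{1-r}{2}I$. In an orthonormal eigenbasis of the covariance, its coordinates are independent, with means $m_i$ and variances $s_i$ such that $1-2s_i\ge r$. Completing the square in each coordinate gives
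\[
\E\big[e^{V_{k^+}}\mid\mathcal{H}_k\big]=\prod_{i=1}^n\frac{e^{m_i^2/(1-2s_i)}}{\sqrt{1-2s_i}}\le r^{-n/2}e^{rV_k}.
\]
The convex function $4^{r-1}$ equals $r$ at $r=1/2$ and at $r=1$, so it is at most $r$ in between. Thus $r^{-n/2}\le(2^n)^{1-r}$, and the weighted arithmetic--geometric mean inequality yields
\[
\E\big[e^{V_{k^+}}\mid\mathcal{H}_k\big]\le re^{V_k}+(1-r)2^n\quad\text{on }D_k .
\]
Let $Z_T=\sum_{k<T}\E[e^{V_k}\one_{D_k}]$. Every decision time in $\{1,\dots,T\}$ equals $k^+$ for a decision time $k<T$, and $V_0=0$. Hence
\begin{equation}\label{eq:sum}
\begin{aligned}
Z_{T+1}&\le1+\sum_{k<T}\E\big[e^{V_{k^+}}\one_{D_k}\big]\\
&\le1+rZ_T+(1-r)2^nT .
\end{aligned}
\end{equation}
Since $Z_0=0$, induction gives $Z_T\le2^nT$.
\end{proof}

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

\begin{proof}
Each fallback step before $T$ has the form $k+\tau$, with $k<T$ a trigger and $0\le\tau<t$. By~\eqref{eq:block}, on $S_k$,
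\[
\E\big[\|x_{k+\tau}\|_{P_0}^2\mid\mathcal{H}_k\big]\le\rho_0^\tau\|x_k\|_{P_0}^2+\tr(\tilde WP_0).
\]
Using $P_0\preceq\|P_0\|_PP$ and $\tr(\tilde WP)\le n\sigma^2$, we obtain
\begin{multline}\label{eq:energy}
\sum_{k<T}\E\big[\|x_k\|_{P_0}^2\one_{F_k}\big]\\
\le\|P_0\|_P\sum_{k<T}\sum_{\tau<t}\E\big[(\rho_0^\tau\|x_k\|_P^2+n\sigma^2)\one_{S_k}\big].
\end{multline}
This holds for any noise as in Section~\ref{sec:problem}, with no condition on $\rho$ or $M$.

On $S_k$ we have $\lambda n\sigma^2\le n\le V_k$ by~\eqref{eq:trigger}. So the right side of~\eqref{eq:energy} is at most $2t\|P_0\|_P\lambda^{-1}Y_T$, where $Y_T=\sum_{k<T}\E[V_k\one_{S_k}]$.

Triggers are at least $t$ steps apart, so $\sum_{k<T}\one_{S_k}\le T/t+1$. The function $y^2e^{-y}$ decreases for $y\ge2$, so $V_k^2\le v^2e^{-v}e^{V_k}$ on $S_k\subseteq D_k$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:exp} now give
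\begin{align*}
Y_T^2&\le(T/t+1)\sum_{k<T}\E\big[V_k^2\one_{S_k}\big]\\
&\le(T/t+1)\,v^2e^{-v}\,2^nT .
\end{align*}
Dividing by $T^2$ and letting $T\to\infty$, we conclude that
\[
g^4\le(2t\|P_0\|_P\lambda^{-1})^2\,2^nv^2e^{-v}/t,
\]
which is the claim.
\end{proof}

\end{document}
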